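# How greedy can the gradient LASSO be? Sharp rates under several $L_1$ constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient LASSO of Kim and Kim (2004) minimizes a smooth convex risk under $d$ separate $L_1$ constraints, changing one block of coefficients per iteration. Its error after $m$ iterations was stated to be at most $2M/(m+2)$ for every $d$, where $M$ is a curvature constant. We determine the true dependence on $d$ and on the sample size $n\ge 3$ when the line search is exact and a block is drawn with probability proportional to the $q$th power of its current duality gap. For every $q\in[0,\infty]$, our upper and lower bounds agree for all large $m$, up to a factor depending only on $q$. Choosing the largest gap has worst-case error of order $d^2M/m$, even for least squares with three observations. For fixed $n$ the order is $d^{2|q-1|/(q+2)}M/m$, so a rate free of $d$ holds only at $q=1$.

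## 1. Introduction

The LASSO of Tibshirani (1996) selects features by bounding the $L_1$ norm of the coefficients. Kim and Kim (2004) considered $d$ blocks of coefficients, each with its own bound, and proposed an algorithm which moves one block toward one signed feature at a time. They stated the rate $2M/(m+2)$ and argued that it is nearly optimal.

For $d=1$ their algorithm is that of Frank and Wolfe (1956), for which Canon and Cullum (1968) and Jaggi (2013) gave lower bounds. For $d>1$, a block must be chosen. Lacoste-Julien et al. (2013) chose it uniformly at random. Their bound is of order $dM/m$ when the initial error is at most $M$. Osokin et al. (2016), whose work is the closest to ours, sampled blocks in proportion to their duality gaps. Their bound contains a factor measuring how uneven the curvatures and the gaps are along the run, and they gave an example in which gap sampling beats sampling by Lipschitz constants. Beck et al. (2015) and Braun et al. (2024) studied cyclic and more general schedules. Bomze et al. (2023) obtained the same linear rate for greedy and random selection in a modified method under a growth condition. To our knowledge, the worst case of gap-based selection as a function of $d$ and $n$ has not been determined.

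In this paper, we determine it for a family of rules joining uniform sampling ($q=0$), gap sampling ($q=1$) and the largest gap ($q=\infty$). Sampling by a power of the residual was used for the Kaczmarz method by Steinerberger (2021). Let $k=\min(d,n)$ and

$$
K_q=\begin{cases}
k\,(d/k)^{2|q-1|/(q+2)}, & 0\le q\le 2,\\
d^{2(q-1)/(q+2)}\,k^{2/(q+2)}, & 2<q<\infty,\\
d^2, & q=\infty .
\end{cases}
$$

Consider problems with $n\ge3$ and initial error at most $M$. We prove that, for all large $m$, the worst expected error is $K_qM/m$ up to a factor depending only on $q$. Some values of $K_q$ are given below.

| | $q=0$ | $q=1$ | $q=2$ | $q=4$ | $q=\infty$ |
|---|---|---|---|---|---|
| $n$ fixed (order in $d$) | $d$ | $1$ | $d^{1/2}$ | $d$ | $d^2$ |
| $n\ge d$ | $d$ | $d$ | $d$ | $d^{4/3}$ | $d^2$ |

Thus the greedy rule is worse than uniform sampling by a factor of order $d$ in the worst case. This contrasts with unconstrained coordinate descent, where greedy selection has the better guarantee (Nutini et al., 2015). The main work is in the lower bounds, all of which use the squared loss.

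Section 2 fixes the setting and Section 3 describes the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their scope.

## 2. LASSO with several constraints

Absorb each $L_1$ bound into the features of its block. Block $l$ then has feature vectors $\mathbf z_{l1},\ldots,\mathbf z_{lp_l}\in R^n$, and we let $\mathcal F_l=\{\pm\mathbf z_{l1},\ldots,\pm\mathbf z_{lp_l}\}$. The problem is to minimize the risk $C(F)$ over the set of fitted vectors

$$\mathcal S=co(\mathcal F_1)+\cdots+co(\mathcal F_d).$$

As in Kim and Kim (2004), $C$ is convex and $\nabla C$ is $L$-Lipschitz on $\mathcal S$. Put

$$M=L\,\mathrm{diam}(\mathcal S)^2>0,\qquad M_l=L\,\mathrm{diam}(\mathcal F_l)^2,\qquad \Delta C(F)=C(F)-\min_{\mathcal S}C .$$

**Example 1.** *Least squares.* Here $C(F)=\frac12\|F-\mathbf y\|^2$ and $L=1$.

**Example 2.** *Likelihood basis pursuit.* Kim and Kim (2004) bound the main effects and the interactions separately, and treat the intercept as a further block. If each component of such a model has its own bound, $d$ is large and may exceed $n$.

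## 3. Algorithm

Let the current fit be $F=\sum_lF_l$ with $F_l\in co(\mathcal F_l)$. The *gap* of block $l$ is

$$G_l=\max_{\mathbf v\in\mathcal F_l}\langle\nabla C(F),F_l-\mathbf v\rangle\ge0 .$$

Convexity gives $\sum_lG_l\ge\Delta C(F)$.

**Gradient LASSO with exponent $q$**

1. Start from $F_l=0$ for all $l$.
2. At each iteration, leave $F$ unchanged if all gaps vanish. Otherwise:
   - (a) Draw $l$ with probability proportional to $G_l^q$, where $0^0=1$. If $q=\infty$, take a block with the largest gap.
   - (b) Take $\mathbf v\in\mathcal F_l$ attaining $G_l$.
   - (c) Let $\alpha$ minimize $C(F+\alpha(\mathbf v-F_l))$ over $[0,1]$.
   - (d) Replace $F_l$ by $(1-\alpha)F_l+\alpha\mathbf v$.

Ties are broken by any fixed ordering. We write $F^m$ for the fit after $m$ iterations.

**Remark.** The pseudocode of Kim and Kim (2004) compares blocks by $\max_{\mathbf v\in\mathcal F_l}\langle\nabla C(F),-\mathbf v\rangle$, omitting the term $\langle\nabla C(F),F_l\rangle$. This is harmless for $d=1$, but can prevent convergence for $d=2$. Take least squares in $R^2$ with $\mathcal F_l=\{\pm\mathbf e_l\}$ and $\mathbf y=(3,1)$. The first step gives $F=(1,0)$. Block 1 is then selected forever, and the error stays at $1/2$. Restoring the omitted term gives the rule $q=\infty$, which follows the steepest descent motivation of their algorithm.

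## 4. Convergence Analysis

**Theorem 1** *For all $d,n,m\ge1$ and $q\in[0,\infty]$,*

$$E\,\Delta C(F^m)\le\max\left\{\frac{24K_qM}{m},\ \Delta C(F^0)\exp\Big(-\frac{km}{24\,dK_q}\Big)\right\}.$$

Two lemmas are needed. The first uses standard averaging arguments to limit the sizes of the blocks.

**Lemma 1** *We have $\sum_lM_l\le M$ and $\sum_l\sqrt{M_l}\le\sqrt{\pi kM/2}$.*

**Proof.** Let $\mathbf a_l$ be a longest vector of $\mathcal F_l$, and let $R=\mathrm{diam}(\mathcal S)/2$. By symmetry, $M_l=4L\|\mathbf a_l\|^2$ and every signed sum $\sum_l\pm\mathbf a_l$ has norm at most $R$. Averaging the squared norm over the signs proves the first claim. Hence $\sum_l\sqrt{M_l}\le\sqrt{dM}$.

Also, $\sum_l|\langle\mathbf a_l,\boldsymbol\xi\rangle|\le R\|\boldsymbol\xi\|$ for every $\boldsymbol\xi$. Taking expectations for a standard Gaussian $\boldsymbol\xi$ gives $\sqrt{2/\pi}\sum_l\|\mathbf a_l\|\le R\sqrt n$. □

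**Lemma 2** *Let $g_l\ge0$ be not all zero, and let $\pi_l$ be the selection probabilities of step (a) for the gaps $g_l$. Let $D_l\ge0$ satisfy $\sum D_l^2\le1$ and $\sum D_l\le\sqrt k$, with $D_l>0$ whenever $g_l>0$. Then, with $0/0=0$,*

$$\sum_l\pi_l\frac{g_l^2}{D_l^2}\ge\frac1{K_q}\Big(\sum_lg_l\Big)^2 .$$

**Proof.** For $q=\infty$, use $\max g_l\ge\sum g_l/d$ and $D_l\le1$. For finite $q$, the left side is $U/\sum g_l^q$, where $U=\sum g_l^{q+2}/D_l^2$. Hölder's inequality gives

$$\sum g_l\le U^{\frac1{q+2}}\Big(\sum D_l^{\frac2{q+1}}\Big)^{\frac{q+1}{q+2}},\qquad
\sum g_l^q\le U^{\frac q{q+2}}\Big(\sum D_l^q\Big)^{\frac2{q+2}} .$$

Hence

$$\Big(\sum g_l\Big)^2\sum g_l^q\le U\,V^{2/(q+2)},\qquad V=\Big(\sum D_l^{\frac2{q+1}}\Big)^{q+1}\sum D_l^q .$$

By Hölder's inequality again, $\sum D_l^x$ is at most $d^{1-x}k^{x/2}$ for $0\le x\le1$ and at most $k^{1-x/2}$ for $1\le x\le2$. It is at most $1$ for $x\ge2$. Therefore $V$ is at most

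$$d^{1-q}k^{3q/2}\quad(q\le1),\qquad d^{q-1}k^{2-q/2}\quad(1\le q\le2),\qquad d^{q-1}k\quad(q\ge2).$$

In each case the bound equals $K_q^{(q+2)/2}$. □

**Proof of Theorem 1.** Suppose $h=\Delta C(F)>0$. Put

$$H=\sum G_l,\qquad B=kM/d,\qquad \omega=\min(1,B/H),\qquad g_l=\omega G_l.$$

The $g_l$ give the same selection probabilities as the $G_l$. By smoothness, a step $\alpha$ in block $l$ lowers $C$ by at least $\alpha G_l-\alpha^2M_l/2$. Trying $\alpha=g_l/\max(M_l,g_l)$ shows that the line search gains at least

$$\frac{\alpha G_l}{2}=\frac{g_l^2}{2\omega\max(M_l,g_l)} .$$

Let $D_l^2=\max(M_l,g_l)/(6M)$. Since $\sum g_l\le B\le M$, Lemma 1 gives $\sum D_l^2\le1$ and

$$\sum D_l\le\frac{\sqrt{\pi kM/2}+\sqrt{dB}}{\sqrt{6M}}\le\sqrt k .$$

By Lemma 2, the expected gain is at least

$$\frac{H\min(H,B)}{12K_qM}\ge\psi(h):=\frac{Bh^2}{12K_qM(h+B)} .$$

Since $\psi$ is convex, $x_t=E\,\Delta C(F^t)$ satisfies $x_{t+1}\le x_t-\psi(x_t)$. We may assume $x_m>0$. For $t<m$,

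$$\frac1{x_{t+1}}-\frac1{x_t}+\frac1B\log\frac{x_t}{x_{t+1}}\ge(x_t-x_{t+1})\Big(\frac1{x_t^2}+\frac1{Bx_t}\Big)\ge\frac1{12K_qM}.$$

Summing over $t$, we find that $1/x_m$ or $B^{-1}\log(x_0/x_m)$ is at least $m/(24K_qM)$. □

**Remark.** A rule which tries every block and keeps the largest actual decrease gains at least the expected gain for $q=1$. It therefore satisfies Theorem 1 with $K_1=k$. The same holds for the block version of the sequential greedy algorithm of Zhang (2003), which also optimizes over $\mathbf v$.

## 5. Lower Bounds

The next theorem is our main result.

**Theorem 2** *For each $q\in[0,\infty]$ there is $c_q>0$ with the following property. For all $d\ge1$, $n\ge3$ and $m\ge m_0(q,d,n)$, there is a least squares problem with $d$ blocks, $n$ observations and $\Delta C(F^0)\le M$ on which*

$$E\,\Delta C(F^m)\ge c_q\frac{K_qM}{m}.$$

A simpler construction shows that no way of choosing blocks improves the order $K_1=k$. It consists of orthogonal copies of the classical zigzag (Canon & Cullum, 1968).

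**Theorem 3** *For all $d\ge1$, $n\ge2$ and $m\ge k$, there is a least squares problem with $d$ blocks, $n$ observations and $\Delta C(F^0)\le M$ on which steps (b)–(d), applied to any sequence of blocks, give $\Delta C(F^m)\ge kM/(8640\,m)$.*

Our problems have two kinds of blocks. *Drivers* carry the error and remove it slowly by zigzagging. Each driver step leaves a small residual. *Dampers* have large enough gaps to be selected while this residual lasts, but need many iterations to remove it.

### 5.1. Drivers

Let $p$ be a multiple of $\kappa\ge1$, and let $\mathbf e_0,\mathbf e_1,\ldots,\mathbf e_\kappa,\mathbf u$ be the standard basis of $R^{\kappa+2}$. For $\varepsilon>0$, put

$$r=\sqrt\kappa/p,\qquad \eta=\sqrt{\varepsilon/p},\qquad \mathbf y=2p\eta\,\mathbf e_0 .$$

There are $p$ drivers, with $p/\kappa$ assigned to each coordinate $j=1,\ldots,\kappa$. A driver on coordinate $j$ has the two features $\eta\mathbf e_0\pm r\mathbf e_j$. The features of the dampers will be orthogonal to $\mathbf e_0$ and independent of $\varepsilon$. Write

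$$\rho_j=\langle F,\mathbf e_j\rangle,\qquad a=\langle F,\mathbf u\rangle,\qquad \tau=-\eta\langle\nabla C(F),\mathbf e_0\rangle .$$

Note that $\rho_j$ and $a$ are also components of $\nabla C(F)$.

On $\mathcal S$ we have $\langle F,\mathbf e_0\rangle\le p\eta$. So the optimum is $p\eta\mathbf e_0$, and $\tau>0$. It follows that a driver never selects the negative of one of its features, and its component has the form

$$F_l=w_l^+(\eta\mathbf e_0+r\mathbf e_j)+w_l^-(\eta\mathbf e_0-r\mathbf e_j),\qquad w_l^\pm\ge0 .$$

Let $\mu_l=1-w_l^+-w_l^-$, and let $\bar\mu$ be its average over the drivers. A step in driver $l$ multiplies $\mu_l$ by $1-\alpha$. Direct calculation gives

$$\tau=\varepsilon(1+\bar\mu)\in[\varepsilon,2\varepsilon],\qquad \Delta C(F)\ge p\varepsilon\bar\mu,\qquad \Delta C(F^0)=\tfrac32p\varepsilon. \tag{1}$$

The unit vector $\kappa^{-1/2}\sum_{j\ge1}\mathbf e_j$ lies in $\mathcal S$. Hence $M\ge4$, and $\Delta C(F^0)\le M$ whenever $p\varepsilon\le1$.

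**Lemma 3** *Let $24\varepsilon<r^2$. Suppose driver $l$ on coordinate $j$ has $\mu_l\ge1/2$, and $r|\rho_j|\le3\varepsilon$. Then $\varepsilon/2\le G_l\le6\varepsilon$. If this driver is updated, then $\alpha\le24\varepsilon/r^2$, and the new residual $\rho_j'$ satisfies $\rho_j\rho_j'\le0$ and $\varepsilon/3\le r|\rho_j'|\le2\varepsilon$.*

**Proof.** The selected vector is $\mathbf v=\eta\mathbf e_0-sr\mathbf e_j$, where $s$ is a sign with $s\rho_j=|\rho_j|$. Put $b=1+w_l^{s}-w_l^{-s}\in[\mu_l,2-\mu_l]$. Then

$$\mathbf v-F_l=\mu_l\eta\,\mathbf e_0-srb\,\mathbf e_j,\qquad G_l=\tau\mu_l+r|\rho_j|b. \tag{2}$$

This gives the bounds on $G_l$. Since $b\ge1/2$, we have $0<\alpha\le G_l/(rb)^2\le24\varepsilon/r^2<1$. Hence the derivative along $\mathbf v-F_l$ vanishes at the new point. This reads $r\rho_j'=-s\tau'\mu_l/b$, where $\tau'$ is the new value of $\tau$. Finally, $\mu_l/b\in[1/3,1]$. □

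Let $T$ be the first time at which some $\mu_l<1/2$. For finite $q$, put $\chi=12^{-q}/4$. We say that the dampers have *delay* $W$, a positive integer, *with constant* $Q$ if the following hold for all sufficiently small $\varepsilon$.

**Condition 1.** At every time $t<T$ we have $r|\rho_j|\le3\varepsilon$ for all $j$. A damper step at such a time changes each $r\rho_j$ by at most $\varepsilon/(6W)$.

**Condition 2.** The state at any time $t_0<T$ determines signs $\sigma_1,\ldots,\sigma_\kappa$ with the following property. If $t_0\le t<\min(t_0+W,T)$ and at least $\chi\kappa$ coordinates satisfy $r\sigma_j\rho_j\ge\varepsilon/6$ at time $t$, then a driver is selected with conditional probability at most $Q\kappa/W$.

For $q=\infty$, we require these conditions with $\kappa=\chi=1$ and $Q=0$.

**Lemma 4** *Suppose the dampers have delay $W$ with constant $Q$. There is $\delta>0$, depending only on $q$ and $Q$, such that for all large $m$ the choice $\varepsilon=\delta W/(pm)$ gives*

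$$\Pr\big(\Delta C(F^m)\ge\delta W/(2m)\big)\ge3/4 .$$

**Proof.** By (1), it suffices to show that $\Pr(T\le m)\le1/4$. Throughout, we count only steps taken at times $t<T$.

Divide time into windows of $W$ steps, and take the signs $\sigma_j$ at the start of each window. Call a driver step on coordinate $j$ a *hit* of $j$. Call $j$ *armed* if it has been hit in the current window and $\sigma_j\rho_j>0$.

By Lemma 3 and Condition 1, after a hit $\rho_j$ keeps its sign and satisfies $r|\rho_j|\ge\varepsilon/6$ until the next hit or the end of the window. The next hit reverses the sign. So the hits of $j$ after the first find it alternately armed and unarmed. If a window has $Z$ hits, of which $Z'$ are hits of armed coordinates, then

$$Z\le2\kappa+2Z'. \tag{3}$$

Let $Y$ be the number of hits at times $t<\min(m,T)$. For $m\ge W$, they lie in at most $2m/W$ windows. Put

$$N=\frac{r^2}{48\varepsilon}=\frac{\kappa m}{48\,\delta pW}.$$

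Every hit has $\alpha\le1/(2N)$, and $N\to\infty$ with $m$.

*Finite $q$.* The gaps of the drivers are within a factor 12 of each other. Given the past and given that a driver is selected, each driver therefore has probability at most $12^q/p$. When fewer than $\chi\kappa$ coordinates are armed, a hit falls on an armed coordinate with conditional probability at most $1/4$. Otherwise Condition 2 applies. Thus $EZ'\le EZ/4+Q\kappa$, and (3) gives $EZ\le4(1+Q)\kappa$. Hence

$$EY\le384(1+Q)\,\delta pN .$$

Take $\delta=12^{-q}/(6144(1+Q))$. By Markov's inequality, $Y\le12^{-q}pN/2$ with probability at least $7/8$.

Among the first $\lfloor12^{-q}pN/2\rfloor$ hits, the number made by a given driver is stochastically dominated by a binomial variable of mean at most $N/2$. By Chebyshev's inequality, it exceeds $N$ with probability at most $2/N$. But $T\le m$ requires some driver to make more than $N$ of the $Y$ hits. So $\Pr(T\le m)\le1/8+2p/N$, which is at most $1/4$ for large $m$.

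*The case $q=\infty$.* Here $Z'=0$, so $Y\le4m/W$. Take $\delta=1/1536$, and let $m$ be so large that $N\ge8$. Then $Y\le pN/8$. Up to time $\min(m,T)$, we therefore have $1-\bar\mu\le1/16$, and every hit has $\alpha\le1/16$.

We show by induction that all weights $w_l^\pm$ stay at most $1/4$. Rewrite (2) as

$$G_l=(\tau+r|\rho_1|)\,(1-w_l^{-s}-\phi\,w_l^{s}),\qquad \phi=\frac{\tau-r|\rho_1|}{\tau+r|\rho_1|}\in[-\tfrac12,1].$$

A selected driver minimizes $w_l^{-s}+\phi w_l^s$ among the drivers, and the average of this quantity is at most $1-\bar\mu$. So the selected driver has $w_l^{-s}\le1/16+w_l^s/2\le3/16$. The step raises $w_l^{-s}$ by at most $1/16$ and raises no other weight. This completes the induction. Thus all $\mu_l\ge1/2$ at time $\min(m,T)$, and so $T>m$. □

### 5.2. Dampers

For $q\ge1$, we use one large damper.

**Lemma 5** *For $1\le q<\infty$, there is a single damper with delay*

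$$W\ge\tfrac12\,p^{2(q-1)/(q+2)}\kappa^{2/(q+2)}$$

*and a constant $Q$ depending only on $q$. For $q=\infty$, $\kappa=1$ and $p\ge803$, there is one with delay $W\ge p^2/(216\cdot73^2)$. In both cases $M\le24$ for small $\varepsilon$.*

**Proof.** Let $A=(p^3/\kappa)^{1/(q+2)}/11$ for finite $q$, and $A=73$ for $q=\infty$. In both cases $A\le p/11$. Put

$$\theta=Ar/\kappa,\qquad W=\lfloor p^2/(108A^2)\rfloor\ge1 .$$

The stated bounds on $W$ follow from $W\ge p^2/(216A^2)$.

The damper has the $2^\kappa$ features $\mathbf u+\theta\sum_{j\ge1}\pm\mathbf e_j$. Its component ranges over the box of vectors $a\mathbf u+\theta\sum_j\zeta_j\mathbf e_j$ with $|a|,|\zeta_j|\le1$. Hence $M\le4\{p\varepsilon+(1+A/p)^2+1\}\le24$ when $p\varepsilon\le1$. Its gap is

$$G=|a|(1+|a|)+P,\qquad P=\theta\sum_j(|\rho_j|+\zeta_j\rho_j).$$

Assume $16A\varepsilon\le1$. We claim that $r|\rho_j|\le2\varepsilon$ and $|a|\le4A\varepsilon$ before time $T$. These bounds hold initially, and driver steps preserve them by Lemma 3.

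Consider a damper step. The bounds give $P\le4A\varepsilon$ and $G\le9A\varepsilon$. The direction of the step has $\mathbf u$-component $-s(1+|a|)$, where $s$ is a sign with $sa=|a|$. Therefore

$$\alpha\le G/(1+|a|)^2\le9A\varepsilon,$$

and the new value $a'$ satisfies $sa'\in[-P,|a|]$. Each nonzero $\rho_j$ moves in the direction of zero, possibly crossing it. Every $r\rho_j$ changes by at most

$$2\alpha\theta r\le18A^2\varepsilon/p^2\le\varepsilon/(6W).$$

This proves the claim and Condition 1.

Choose $\sigma_j$ with $\sigma_j\zeta_j\ge0$ at time $t_0$. One step changes $\zeta_j$ by at most $18A\varepsilon$. If $36A\varepsilon W\le1$, then $\sigma_j\zeta_j\ge-1/2$ throughout the window. In the situation of Condition 2, it follows that

$$G\ge P\ge\theta\cdot\chi\kappa\cdot\frac{\varepsilon}{6r}\cdot\frac12=\frac{\chi A\varepsilon}{12}.$$

For $q=\infty$, this exceeds $6\varepsilon$, so no driver is selected. For finite $q$, a driver is selected with probability at most $p(72/\chi)^qA^{-q}$. Since $WpA^{-q}\le p^3A^{-q-2}=11^{q+2}\kappa$, Condition 2 holds with $Q=11^{q+2}(72/\chi)^q$. □

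For $q<1$, we reverse the sizes and use one large driver with many small dampers.

**Lemma 6** *Let $0\le q<1$ and $p=\kappa=1$. For every $\nu\ge1$, there are $2\nu$ dampers with delay $W=\lfloor\nu^{2(1-q)/(q+2)}\rfloor$ and constant $Q=864$. Moreover, $M\le24$ for small $\varepsilon$.*

**Proof.** Here $r=1$. Write $\rho=\rho_1$ and put $\theta=\nu^{-(1-q)/(q+2)}/6$, so that $W\le1/(36\theta^2)$. There are two groups of $\nu$ dampers. Each damper in group $\pm$ has the single feature $(\pm\mathbf u+\theta\mathbf e_1)/\nu$. Then $M\le4\{\varepsilon+(1+2\theta)^2+4\}\le24$ for small $\varepsilon$.

Let $\zeta_l\in[-1,1]$ be the coefficient of damper $l$, and let $\bar\zeta_\pm$ be the group averages. Thus $a=\bar\zeta_+-\bar\zeta_-$. Put $\gamma_\pm=\pm a+\theta\rho$. A damper in group $\pm$ has gap $(|\gamma_\pm|+\zeta_l\gamma_\pm)/\nu$. Its step adds $-x\gamma_\pm(\pm\mathbf u+\theta\mathbf e_1)$ to $F$ for some $x\in[0,1]$.

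We claim that $|a|\le3\theta\varepsilon$ and $a^2+\rho^2\le9\varepsilon^2$ before time $T$. A damper step replaces $a$ by $(1-x)a\mp x\theta\rho$. It does not increase $a^2+\rho^2$, because it does not increase $C$. A driver step leaves $a$ unchanged and gives $|\rho|\le2\varepsilon$. Both kinds of step preserve the claim.

Hence $|\gamma_\pm|\le6\theta\varepsilon$, and a damper step changes $\rho$ by at most $6\theta^2\varepsilon\le\varepsilon/(6W)$. This proves Condition 1.

Choose $\sigma$ with $\sigma\bar\zeta_+\ge0$ at time $t_0$. The two averages differ by at most $3\theta\varepsilon$, and each changes by at most $6\theta\varepsilon$ per step. For small $\varepsilon$, both therefore satisfy $\sigma\bar\zeta_\pm\ge-1/2$ throughout the window.

Suppose $\sigma\rho\ge\varepsilon/6$. Since $\gamma_++\gamma_-=2\theta\rho$, one of the groups has $\sigma\gamma_\pm\ge\theta\varepsilon/6$. Summing over that group and using $x^q\ge x/2$ on $[0,2]$, we get

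$$\sum G_l^q\ge\Big(\frac{\theta\varepsilon}{6\nu}\Big)^q\sum(1+\sigma\zeta_l)^q\ge\Big(\frac{\theta\varepsilon}{6\nu}\Big)^q\frac\nu4 .$$

The driver has gap at most $6\varepsilon$. Its probability is therefore at most

$$144\,\nu^{q-1}\theta^{-q}=144\cdot6^{q+2}\theta^2\le864/W. \qquad\square$$

### 5.3. Proofs of the theorems

Both proofs place $J$ copies of a problem on disjoint sets of observations. The errors of the copies add, and so do their values of $M$. We reach exactly $n$ observations and $d$ blocks by adding zero rows and blocks $\mathcal F_l=\{0\}$.

For $m\ge J$, put $m'=\lceil2m/J\rceil\le3m/J$. After $m$ iterations, at least $J/2$ copies have received at most $m'$ steps.

**Proof of Theorem 3.** Use one driver and no dampers, with $p=\kappa=1$ and $\varepsilon=1/(48m')$. This problem needs only the coordinates $\mathbf e_0$ and $\mathbf e_1$, and it has $M\le5$. By Lemma 3 and induction, $\mu_1\ge1-24\varepsilon t\ge1/2$ after $t\le m'$ steps. By (1), its error is then at least $1/(96m')$.

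Take $J=\min(d,\lfloor n/2\rfloor)\ge k/3$ copies, so that $M\le5J$. For every sequence of blocks,

$$\Delta C(F^m)\ge\frac J2\cdot\frac{J}{288\,m}\ge\frac{kM}{8640\,m}. \qquad\square$$

**Proof of Theorem 2.** If $d\le803$, then $K_q\le803^2$ and Theorem 3 suffices. Assume $d\ge804$, so that $k\ge3$. We choose the parameters as follows.

- For $q=\infty$, use Lemma 5 with $\kappa=1$ and $p=d-1$, and take $J=1$.
- For $2<q<\infty$, use Lemma 5 with $\kappa=k-2\ge k/3$ and $p=\kappa\lfloor(d-1)/\kappa\rfloor\ge d/3$, and take $J=1$.
- For $q\le2$, take $J=\lfloor k/3\rfloor\ge k/5$ and $d'=\lfloor d/J\rfloor\ge\max(3,2d/k)$. If $q\ge1$, use Lemma 5 with $\kappa=1$ and $p=d'-1\ge d/k$. If $q<1$, use Lemma 6 with $\nu=\lfloor(d'-1)/2\rfloor\ge d/(2k)$.

In each case, the $J$ copies use at most $d$ blocks and $n$ observations, and $JW\ge cK_q$ for an absolute constant $c>0$. Choose $\varepsilon$ by Lemma 4 for the horizon $m'$. For large $m$, we have $\Delta C(F^0)\le M\le24J$.

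The gaps and line searches of a copy depend only on its own state. Given that the selected block lies in a particular copy, it is selected by the rule with exponent $q$ within that copy. We may therefore generate the process by first drawing independent runs of the $J$ copies and then interleaving them. For finite $q$, a copy is advanced with probability proportional to its current $\sum G_l^q$. For $q=\infty$ there is only one copy. The zero blocks can only cause idle steps.

Call a copy *bad* if its own run has error below $\delta W/(2m')$ after $m'$ steps. By Lemma 4, the expected number of bad copies is at most $J/4$. Errors never increase, and at least $J/2$ copies receive at most $m'$ steps. Hence

$$E\,\Delta C(F^m)\ge\frac J4\cdot\frac{\delta W}{2m'}\ge\frac{\delta J^2W}{24\,m}\ge\frac{c\,\delta}{576}\cdot\frac{K_qM}{m}. \qquad\square$$

**Remark.** For $q=\infty$, the run is deterministic, and the example has three observations and at most two features per block. Since $W\le p^2$, every smallness requirement on $\varepsilon$ holds once $m$ exceeds an absolute constant times $d^3$.

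## 6. Discussion

We have found the worst-case order of the gradient LASSO with exponent $q$, for $n\ge3$ and large $m$. The bound $2M/(m+2)$ does not extend to many constraints under the largest-gap rule, whatever constant replaces 2. With three observations, that rule loses a factor of order $d^2$ against the sequential greedy algorithm, although the two have the same order when $d=1$.

The best order available from any choice of blocks is $\min(d,n)M/m$. When $n\ge d$, the exponents attaining it are exactly those in $[0,2]$. When $n$ is fixed and $d$ grows, only $q=1$ attains it. The gradient LASSO already computes the inner product of the gradient with every feature, so using $q=1$ adds little cost.

Our hard problems depend on the horizon $m$, and for $2<q<\infty$ one block has $2^{k-2}$ features. The constants $c_q$ are small, so the results describe growth in $d$ and do not rank the rules for two or three constraints. Whether a single problem can attain the order $K_qM/m$ for all large $m$ remains open.
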